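# Minimax estimation of covariate-driven Poisson intensities with an unknown reference measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a covariate-dependent Poisson intensity can be estimated from $n$ point patterns when its reference probability measure is known only through $m$ independent draws. For compositional Hölder classes with small value index $\alpha$, the minimax squared Hellinger risk over intensities and reference measures is of order
$$n^{-a/(a+p)}+m^{-2/(2+s)}+m^{-a/(a-1+s)},\qquad a=1+(\alpha\wedge1).$$
Here $p$ is the entropy exponent of the class and $s\le p$ is the exponent with the covariates held fixed. The result requires two conditions on the composition, both automatic for ordinary Hölder classes. It is exact up to constants except in two critical cases, where a logarithmic gap remains. The third term is caused by regions of low intensity and cannot be seen with balanced samples. If $\alpha<1$ or $s<p$, a reference sample of size $n^\kappa$ with an explicit $\kappa<1$ suffices for the rate available with a known measure, up to the same gap. In contrast, the deep ReLU estimator tuned for a known measure retains its rate with a sampled likelihood only if $m\gtrsim n$.

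## 1 Introduction

Event rates are often measured against a background that is itself observed only through a sample. In spatial epidemiology, for example, cases arise from a population at risk whose distribution is represented by a set of controls (Diggle and Rowlingson, 1994). Case patterns may be recorded under many environmental conditions while the same controls serve for all of them. It is then natural to ask how large the background sample must be.

We study this question for $n$ independent point patterns with covariates and $m$ draws from the reference measure. The target is the conditional intensity relative to that measure. No smoothness of the measure is assumed.

For a known reference measure, Sart (2015) obtained Hellinger risk bounds by model selection. Yara and Terada (2026) analyzed maximum likelihood over deep ReLU networks, using the compositional classes of Schmidt-Hieber (2020) and the small value bound of Bos and Schmidt-Hieber (2022). They obtained the rate $n^{-a/(a+p)}\log^3n$, showed that its exponent is optimal when $\alpha=0$, and left unknown reference measures and integration errors open. Random integration points have been studied for parametric intensities (Waagepetersen, 2008), and Kroll (2019) derived rates with two sample sizes for Poisson deconvolution.

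Without covariates, our problem is a form of density ratio estimation. Nguyen, Wainwright and Jordan (2010) analyzed the corresponding criterion in Hellinger loss for equal sample sizes and entropy exponent below two. Holzmann and Meister (2026) obtained pointwise minimax rates for Hölder ratios without smoothness of the two densities. The effects described here arise from unequal sample sizes, from intensities near zero, and from sharing one reference sample across covariate values.

We first prove an oracle inequality in which the reference sample is charged only for complexity at a fixed covariate value, weighted by the level of the intensity. We then construct a sieve that exploits this weighting and prove a matching lower bound. Finally, we determine the risk of the network estimator at a constant intensity. It is polynomially larger than the minimax risk whenever $m\asymp n^\zeta$ with $0<\zeta<1$.

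## 2 Model and likelihood with a reference sample

### 2.1 Poisson process with an unknown reference measure

Let $A=[0,1]^{d_x}$ with $d_x\ge1$, and let $\nu$ be an unknown probability measure on $A$. We observe independent pairs $(Z_i,X_i)$, $i=1,\dots,n$, with
$$Z_i\sim P_Z,\qquad X_i\mid Z_i=z\sim \mathrm{PP}\{S_0(x\mid z)\,d\nu(x)\},$$
and an independent sample $U_1,\dots,U_m$ from $\nu$, with empirical measure $\nu_m$. We take $P_Z$ to be uniform on $[0,1]^{d_z}$, $d_z\ge0$. Theorems 1 and 2 do not use uniformity.

Write $S_z=S(\cdot\mid z)$ for the *section* of $S$ at $z$, and write $\nu f=\int f\,d\nu$, with the same notation for $\nu_m$ and $X_i$. Replacing $\nu$ by $\nu_m$ in the negative log-likelihood $\ell_n$ gives
$$\ell_{n,m}(S)=\frac1n\sum_{i=1}^n\{-X_i\log S_{Z_i}+\nu_mS_{Z_i}\}
=\ell_n(S)-\frac1n\sum_{i=1}^n(\nu-\nu_m)S_{Z_i}.\tag{1}$$

### 2.2 Loss and excess risk

Put $\mu=\nu\otimes P_Z$ and
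$$H^2(f,g)=\tfrac12\,\nu(\sqrt f-\sqrt g)^2,\qquad \widetilde H^2(S,S')=\mathbb E_ZH^2(S_Z,S'_Z).$$
For $S$ bounded above and away from zero, the inequality $\log u\le u-1$ gives
$$R(S):=\mathbb E\{\ell_n(S)-\ell_n(S_0)\}=\int\Big(S_0\log\frac{S_0}S+S-S_0\Big)d\mu\le\int\frac{(S-S_0)^2}{S}\,d\mu.\tag{2}$$
Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $m$, $S_0$ or $\nu$. All nets refer to the supremum norm.

## 3 An oracle inequality with two sample sizes

Suppose that $0\le S_0\le F$. For $j\ge1$, let
$$\tau_j=2^{-j}F,\qquad T_j(y)=\min\{(y-\tau_j)_+,\tau_j\}.$$
Thus $T_j(y)$ is the part of $y$ between the levels $\tau_j$ and $2\tau_j$, and $y=\sum_jT_j(y)$ on $[0,F]$. For a finite class $\mathcal N$ of intensities, define
$$M_j=\max_z\,\big|\{T_j\circ S_z:S\in\mathcal N\}\big|.$$

**Theorem 1 (Oracle inequality).** *Let $S^*$ and the members of a finite class $\mathcal N$ be nonrandom, measurable, bounded away from zero and at most $F$. Let $\widehat S\in\mathcal N$ be an estimator with $\ell_{n,m}(\widehat S)\le\ell_{n,m}(S^*)+\eta$ for a constant $\eta\ge0$. Then*
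$$\mathbb E\widetilde H^2(\widehat S,S_0)\le 2R(S^*)+2\eta+(4+2F)\frac{\log|\mathcal N|}{n}+\frac{32}{m}\sum_{j\ge1}\tau_j\log M_j.$$

*Proof.* We repeatedly use the following consequence of Jensen's inequality: if $\lambda>0$ and $\mathbb Ee^{\lambda Y_k}\le1$ for $k=1,\dots,N$, then
$$\mathbb E\max_kY_k\le\lambda^{-1}\log N.\tag{3}$$

We begin with the usual affinity argument (Barron and Cover, 1991). Put $D_n(S)=\ell_n(S)-\ell_n(S_0)$ and $H_n^2(S)=n^{-1}\sum_iH^2(S_{Z_i},S_{0,Z_i})$. The exponential formula for Poisson processes gives
$$\mathbb E\big[e^{-nD_n(S)/2}\mid Z_1,\dots,Z_n\big]=e^{-nH_n^2(S)}.$$
By (3),
$$2\,\mathbb EH_n^2(\widehat S)\le\mathbb ED_n(\widehat S)+2n^{-1}\log|\mathcal N|.\tag{4}$$
Since $H^2\le F$ and $e^{-u}\le1-u/2$ on $[0,1]$, we also have $\mathbb E\exp[(n/F)\{\widetilde H^2(S,S_0)/2-H_n^2(S)\}]\le1$. Hence
$$\mathbb E\widetilde H^2(\widehat S,S_0)\le2\,\mathbb EH_n^2(\widehat S)+2Fn^{-1}\log|\mathcal N|.\tag{5}$$

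By (1),
$$D_n(\widehat S)\le D_n(S^*)+\eta+\frac1n\sum_i(\nu-\nu_m)(\widehat S_{Z_i}-S^*_{Z_i}).$$
We maximize over $\mathcal N$ separately for each $i$. Each $Z_i$ is independent of $\nu_m$, and $(\nu-\nu_m)(S_{0,z}-S^*_z)$ has mean zero. Therefore
$$\mathbb ED_n(\widehat S)\le R(S^*)+\eta+\mathbb EH_n^2(\widehat S)+\sup_z\Delta(z),\tag{6}$$
where
$$\Delta(z)=\mathbb E\max_{S\in\mathcal N}\{(\nu-\nu_m)(S_z-S_{0,z})-H^2(S_z,S_{0,z})\}.$$

Integrating $1/(2\sqrt t)$ over each band shows that
$$|\sqrt y-\sqrt{y'}|\ge\sum_j\frac{|T_j(y)-T_j(y')|}{\sqrt{8\tau_j}},\qquad y,y'\in[0,F].$$
Put $f_j=T_j\circ S_z-T_j\circ S_{0,z}$. It follows that $H^2(S_z,S_{0,z})\ge\sum_j\nu f_j^2/(16\tau_j)$, and so
$$\Delta(z)\le\sum_j\mathbb E\max_{S\in\mathcal N}\Big\{(\nu-\nu_m)f_j-\frac{\nu f_j^2}{16\tau_j}\Big\}.$$
The $j$th maximum involves at most $M_j$ functions, each with $|f_j|\le\tau_j$. The bound $e^u\le1+u+u^2$ for $|u|\le1$ shows that (3) applies with $\lambda=m/(16\tau_j)$. Thus $\Delta(z)\le16m^{-1}\sum_j\tau_j\log M_j$. Combining this with (4)–(6) proves the theorem. ∎

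## 4 Minimax rates for compositional intensities

### 4.1 Intensity class and rates

We use the class of Yara and Terada (2026). Let $K\ge1$, and let $\mathcal G$ consist of the nonnegative functions
$$S=g_q\circ\dots\circ g_0,\qquad g_i:I_i^{d^{(i)}}\to I_{i+1}^{d^{(i+1)}}.$$
Here $d^{(0)}=d_x+d_z$, $d^{(q+1)}=1$, $I_0=[0,1]$, and the other $I_i$ are arbitrary nondegenerate compact subintervals of $[-K,K]$. Every component of $g_i$ is a function of $t_i$ coordinates, $1\le t_i\le d^{(i)}$, and is $\beta_i$-Hölder with radius $K$. This means that its derivatives through order $\lceil\beta_i\rceil-1$ are bounded by $K$, and that those of highest order are Hölder continuous with exponent $\beta_i-\lceil\beta_i\rceil+1$ and constant $K$.

Fix $\alpha\ge0$ and $C_{\rm svb}\ge1$. Let $\Theta_\alpha$ be the set of pairs $(S_0,\nu)$ with $S_0\in\mathcal G$ and
$$\mu\{S_0\le t\}\le C_{\rm svb}t^\alpha,\qquad t>0.\tag{7}$$
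The minimax risk is $\mathcal R_{n,m}=\inf_{\widehat S}\sup_{\Theta_\alpha}\mathbb E\widetilde H^2(\widehat S,S_0)$.

Put $a=1+(\alpha\wedge1)$, $\gamma_i=\prod_{\ell>i}(\beta_\ell\wedge1)$ and $\beta_i^*=\beta_i\gamma_i$. Define
$$p=\max_i\frac{t_i}{\beta_i^*},\qquad s=\max_i\frac{t_i\wedge d_x}{\beta_i^*},$$
$$\phi_n=n^{-a/(a+p)},\qquad \psi_m=m^{-2/(2+s)}+m^{-a/(a-1+s)}.$$
The sequence $\phi_n$ is the rate of Yara and Terada without its logarithmic factor. We use two conditions.

**(A)** Whenever $t_i>d_x$, we have $\beta_\ell\ge1$ for all $\ell<i$.

**(B)** For every $i$, $t_i\le\min\{d^{(0)},\dots,d^{(i)}\}$.

Condition (B) is the one in their lower bound. Condition (A) holds, for instance, when the inner layers are Lipschitz. Both hold for the ordinary $\beta$-Hölder class, where $p=(d_x+d_z)/\beta$ and $s=d_x/\beta$.

### 4.2 A sieve with level-dependent resolution

Let $\mathcal G_x=\{S_z:S\in\mathcal G,\ z\in[0,1]^{d_z}\}$.

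**Lemma 1.** *For $0<\varepsilon\le1$, the class $\mathcal G$ contains an $\varepsilon$-net of log-cardinality $O(\varepsilon^{-p})$. Under (A), $\mathcal G_x$ contains an $\varepsilon$-net of log-cardinality $O(\varepsilon^{-s})$.*

*Proof.* We apply the coding of Kolmogorov and Tikhomirov (1961) along the range of each layer. By Whitney's extension theorem, every component of $g_i$ extends to a $\beta_i$-Hölder function on $\mathbb R^{t_i}$ with fixed radius. For a section $S_z$, put $u_0(x)=(x,z)$, $u_{i+1}=g_i\circ u_i$ and $h_i=\varepsilon^{1/\beta_i^*}$.

Consider a component $g$ of $g_i$, and let $E\subset\mathbb R^{t_i}$ be the range of the coordinates of $u_i$ on which it depends. There is a path of $O(h_i^{-(t_i\wedge d_x)})$ points of $h_i\mathbb Z^{t_i}$, lying in a fixed bounded set and having steps of length $O(h_i)$, that passes within $O(h_i)$ of every point of $E$. If $t_i\le d_x$, traverse the whole lattice in $[-K,K]^{t_i}$. Otherwise $u_i$ is Lipschitz by (A), and we traverse a grid of mesh $h_i$ in $A$ and round its image to the lattice.

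Record this path. At each of its points, also record the derivatives of $g$ of each order $k<\beta_i$, rounded to multiples of $h_i^{\beta_i-k}$. The first entry has $h_i^{-O(1)}$ possible values, up to a constant factor. By Taylor's formula, each later entry has $O(1)$ possible values given its predecessor. Finally, record the coordinates used by every component, and record $z$ to accuracy $\varepsilon^{1/\gamma_{-1}}$. The total number of codes is $\exp\{O(\varepsilon^{-s})\}$.

If two sections have the same code, their corresponding components differ by $O(h_i^{\beta_i})$ within distance $O(h_i)$ of the path. Hence
$$\|u_{i+1}-u'_{i+1}\|_\infty\lesssim\varepsilon^{1/\gamma_i}+\|u_i-u_i'\|_\infty^{\beta_i\wedge1}.$$
By induction the left side is $O(\varepsilon^{1/\gamma_i})$. Since $\gamma_q=1$, the two sections differ by $O(\varepsilon)$. Choose one section per code and rescale $\varepsilon$. For $\mathcal G$, treat $(x,z)$ as the argument and traverse the whole lattice in every layer. ∎

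Put $F=K+1$ and $\xi=n^{-1/(a+p)}$. Let $J\ge1$ be the largest integer with $\tau_J^{a-1+s}\ge1/m$, and set
$$\varepsilon_j=F^{-1}\big(\tau_j^{3-a}/m\big)^{1/(2+s)},\qquad j=1,\dots,J.\tag{8}$$
Then $\tau_J\asymp m^{-1/(a-1+s)}$ and $\varepsilon_j\le\tau_j/F\le(\tau_j\wedge1)/2$.

Take an ordered $\varepsilon_j/2$-net of $\mathcal G_x+\xi$ from Lemma 1 and shift it down by $\varepsilon_j/2$. For $f\in\mathcal G_x+\xi$, let $\pi_jf$ be its first member satisfying $f-\varepsilon_j\le\pi_jf\le f$. Define
$$\Pi f=\tau_J\vee\max_{1\le j\le J}\min\{\pi_jf,\,2\tau_j\}.$$
This operation rounds a section coarsely where it is large and finely where it is small. With $\mathcal G(\xi)\subset\mathcal G$ a $\xi$-net from Lemma 1, our sieve is
$$\mathcal N=\{(x,z)\mapsto\Pi(S_z+\xi)(x):S\in\mathcal G(\xi)\}.$$
Its members are measurable because $z\mapsto S_z$ is continuous. The sieve does not depend on $\nu$.

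**Theorem 2 (Upper bound).** *Assume (A). For $n,m\ge2$, a minimizer $\widehat S$ of $\ell_{n,m}$ over $\mathcal N$ satisfies*
$$\sup_{\Theta_\alpha}\mathbb E\widetilde H^2(\widehat S,S_0)\lesssim\phi_n(\log n)^{\mathbf 1\{\alpha=1\}}+\psi_m(\log m)^{\mathbf 1\{(1-\alpha)s=2\}}.$$

*Proof.* We apply Theorem 1 with $\eta=0$. First, $n^{-1}\log|\mathcal N|\lesssim\xi^{-p}/n=\xi^a=\phi_n$.

The function $T_j\circ\Pi f$ is constant for $j>J$. For $j\le J$, it is determined by $\pi_1f,\dots,\pi_jf$, because the terms with larger index are at most $\tau_j$. Therefore
$$\sum_j\tau_j\log M_j\lesssim\sum_{j\le J}\tau_j\sum_{k\le j}\varepsilon_k^{-s}\le2\sum_{j\le J}\tau_j\varepsilon_j^{-s}.\tag{9}$$

Next, $\Pi f=\tau_J$ where $f\le\tau_J$, and $f-\varepsilon_j\le\Pi f\le f$ where $\tau_j\le f\le2\tau_j$ with $j\le J$. In particular, $\Pi f\ge f/2$. Choose $S\in\mathcal G(\xi)$ within $\xi$ of $S_0$, and put $S^\circ=S+\xi$ and $S^*_z=\Pi S^\circ_z$. Then $S_0\vee\xi\le S^\circ\le S_0+2\xi$. Splitting $S^*-S_0$ at $S^\circ$ in (2) gives
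$$R(S^*)\lesssim\xi^2\int\frac{d\mu}{S_0\vee\xi}+\tau_J\,\mu\{S_0\le\tau_J\}+\sum_{j\le J}\frac{\varepsilon_j^2}{\tau_j}\,\mu\{S_0\le2\tau_j\}.$$
The integral equals $\int_\xi^\infty t^{-2}\mu\{S_0\le t\}\,dt$. It is $O(\xi^{a-2})$ if $\alpha\ne1$ and $O(\log n)$ if $\alpha=1$. Since $\mu$ is a probability measure, (7) also holds with exponent $a-1$. Hence
$$R(S^*)\lesssim\phi_n(\log n)^{\mathbf 1\{\alpha=1\}}+\tau_J^a+\sum_{j\le J}\varepsilon_j^2\tau_j^{a-2}.\tag{10}$$

The choice (8) balances (9) and (10) at each level:
$$\frac{\tau_j\varepsilon_j^{-s}}m\asymp\varepsilon_j^2\tau_j^{a-2}\asymp m^{-2/(2+s)}\,\tau_j^{\{2-(2-a)s\}/(2+s)}.$$
If $(2-a)s<2$, the sum over $j$ is $O(m^{-2/(2+s)})$. If $(2-a)s>2$, it is of the order of its last term, which is $O(\tau_J^a)$. In the remaining case, $(1-\alpha)s=2$ and there are $J\lesssim\log m$ terms of equal order. Finally, $\tau_J^a\asymp m^{-a/(a-1+s)}$. ∎

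### 4.3 Minimax lower bound

**Theorem 3 (Lower bound).** *Assume (B), and let $K$ be sufficiently large. For all $n,m\ge1$,*
$$\mathcal R_{n,m}\gtrsim\phi_n+\psi_m.$$
*The bound by $\phi_n$ persists if the estimator is given $\nu$. The bound by $\psi_m$ persists if it is given the law of $(Z_1,X_1)$. For $\alpha=0$, both hold with $\nu$ restricted to Lebesgue densities with values in $[1/2,2]$.*

*Proof.* We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). If laws $P_\omega$, $\omega\in\{0,1\}^N$, satisfy $\int(\sqrt{dP_\omega}-\sqrt{dP_{\omega'}})^2\le1$ whenever $\omega$ and $\omega'$ differ in one coordinate, then every estimator of $\omega$ has maximal expected Hamming loss at least $N/20$.

*The intensities.* Fix a layer $i$, an integer $1\le k\le t_i$, and numbers $0<\varepsilon\le\tau\le1$ such that $h=\varepsilon^{1/\beta_i^*}\le1/4$. In $[0,1/2]\times[0,1]^{k-1}$, choose disjoint open cubes $Q_{l,v}$ of side $h$, where $l=1,\dots,N$, $v\in\{0,1\}$ and $N\asymp h^{-k}$. We regard them as cylinders over the first $k$ coordinates of $(x,z)$.

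Let $\varphi$ be a fixed nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^k$. Let $\varphi_{l,v}$ be its translated and dilated copy on $Q_{l,v}$. Let $b:[0,1]\to[0,1]$ be smooth, zero on $[0,1/2]$ and one on $[3/4,1]$. Define
$$S_\omega=\tau+\Big\{b(x_1)+h^{\beta_i}\sum_l\varphi_{l,\omega_l}\Big\}^{\gamma_i},\qquad \bar S=\tau+b(x_1)^{\gamma_i}.$$
These functions belong to $\mathcal G$ for a fixed large $K$. The layers before $i$ copy the first $k$ coordinates, which is possible by (B). Layer $i$ computes the expression in braces. Each later layer $\ell$ raises it to the power $\beta_\ell\wedge1$, and the last layer also adds $\tau$.

*The reference measures.* Let $\nu_0$ have density $\tau^\alpha$ on $\{x_1<3/4\}$ and $4-3\tau^\alpha$ elsewhere. We shall use probability measures satisfying
$$\tfrac12\nu_0\le\nu_\omega\le\tfrac43\nu_0.\tag{11}$$
The set $\{S_\omega\le t\}$ is empty for $t<\tau$. For $\tau\le t\le1$, it lies in $\{x_1<3/4\}$, which has $\nu_\omega$-mass at most $\tau^\alpha$. Thus $(S_\omega,\nu_\omega)\in\Theta_\alpha$. For $\alpha=0$, $\nu_0$ is Lebesgue measure.

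On $Q_{l,0}\cup Q_{l,1}$ we have $S_\omega=\tau+\varepsilon\varphi_{l,\omega_l}^{\gamma_i}\in[\tau,2\tau]$. Neighboring vertices therefore satisfy
$$\int(\sqrt{S_\omega}-\sqrt{S_{\omega'}})^2\,d(\nu_0\otimes P_Z)\asymp\tau^{\alpha-1}\varepsilon^2h^k.\tag{12}$$
Given $\widehat S$, estimate $\omega_l$ by choosing the closer of the two possible intensities on this pair of cubes, in the distance (12). By (11) and the triangle inequality, each error contributes at least a constant multiple of (12) to the loss. Whenever the hypothesis of Assouad's lemma holds, we obtain
$$\mathcal R_{n,m}\gtrsim\tau^{\alpha-1}\varepsilon^2.\tag{13}$$
Below, $c>0$ is a sufficiently small constant.

*The term in $n$.* Choose $i$ attaining $p$, and take $k=t_i$ and $\nu_\omega=\nu_0$. The squared Hellinger distance between two Poisson laws is $1-e^{-H^2}\le H^2$, where $H$ is the distance between their intensities. By (12) and subadditivity over products, neighboring laws of the data are at squared distance $O(n\tau^{\alpha-1}\varepsilon^{2+p})$. Take $\varepsilon=cn^{-1/(a+p)}$, with $\tau=\varepsilon$ if $\alpha\le1$ and $\tau=1$ otherwise. Then (13) gives $\phi_n$.

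*The terms in $m$.* Choose $i$ attaining $s$ and take $k=t_i\wedge d_x$, so that $S_\omega$ does not depend on $z$. Set
$$d\nu_\omega=C_*\,\frac{\bar S}{S_\omega}\,d\nu_0.$$
Moving a bump between the cubes of a pair leaves $\nu_0(\bar S/S_\omega)$ unchanged, so the normalizing constant $C_*$ does not depend on $\omega$. The ratio $\bar S/S_\omega$ lies in $[1/2,1]$ and equals one on a set of $\nu_0$-mass at least $1/2$. Hence $1\le C_*\le4/3$, and (11) holds.

The measure $S_\omega\,d\nu_\omega=C_*\bar S\,d\nu_0$ is the same for all $\omega$. The point patterns therefore carry no information about $\omega$. The densities of neighboring reference measures differ by a relative amount $O(\varepsilon/\tau)$ on a set of mass $O(\tau^\alpha h^k)$. The squared Hellinger distance between the laws of the data is thus $O(m\tau^{\alpha-2}\varepsilon^{2+s})$.

Taking $\tau=1$ and $\varepsilon=cm^{-1/(2+s)}$ in (13) gives the first term of $\psi_m$. For $\alpha\le1$, taking $\tau=\varepsilon=cm^{-1/(\alpha+s)}$ gives the second. For $\alpha>1$, the second term is at most the first. ∎

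### 4.4 The required size of the reference sample

Theorems 2 and 3 immediately give the following result.

**Corollary 1.** *Assume (A) and (B), let $K$ be sufficiently large, and suppose that $\alpha\neq1$ and $(1-\alpha)s\ne2$. Then $\mathcal R_{n,m}\asymp\phi_n+\psi_m$. In particular, $\mathcal R_{n,m}\lesssim\phi_n$ if and only if*
$$m\gtrsim n^\kappa,\qquad\kappa=\frac{\max\{a+as/2,\ a-1+s\}}{a+p}.$$
*We have $\kappa<1$ whenever $\alpha<1$ or $s<p$.*

For the Hölder class with $\beta=2$, $d_x=2$, $d_z=5$ and $\alpha=0$, the minimax risk is of order $n^{-2/9}+m^{-2/3}$. A reference sample of order $n^{1/3}$ is then as useful, in rate, as the measure itself.

The second term of $\psi_m$ dominates the first when $(1-\alpha)s>2$. For Lipschitz intensities with $d_x=3$ and $\alpha=0$, the cost of the unknown measure is $m^{-1/3}$ rather than the usual nonparametric rate $m^{-2/5}$. Since $\psi_n\lesssim\phi_n$, this transition is hidden when $m\asymp n$.

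For $\alpha=0$, the expression $\psi_m=m^{-2/(2+s)}+m^{-1/s}$ agrees, when $s\ne2$, with the classical bound for minimum contrast estimators of Birgé and Massart (1993). In their setting, the term $m^{-1/s}$ reflects a deficiency of the estimator. Here no estimator can avoid it.

## 5 Deep neural network estimators with a reference sample

### 5.1 Risk at a constant intensity

Let $\sigma(u)=u\vee0$. Let $\mathcal F_\sigma(L,r,B,F)$ be the class of fully connected networks in $(x,z)$ with $L$ hidden layers of width $r$, activation $\sigma$ in all layers including the output, parameters in $[-B,B]$, and output at most $F$. We assume
$$L\asymp\log n,\qquad r\asymp\sqrt{n\phi_n},\qquad\log B\asymp\log n,\tag{14}$$
which includes the choice of Yara and Terada (2026). Put
$$V_n=n\phi_n\log^3n\asymp r^2L^2\log r.$$

**Theorem 4 (Risk of the network estimator).** *Assume (14), and fix $F\ge4$. Let $\nu$ be Lebesgue measure and $S_0\equiv1$. For all sufficiently large $n$ and all $1\le m\le n$, every measurable minimizer $\widehat S$ of $\ell_{n,m}$ over $\mathcal F_\sigma(L,r,B,F)$ satisfies*
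$$\mathbb E\widetilde H^2(\widehat S,S_0)\asymp\min\Big\{1,\ \frac nm\,\phi_n\log^3n\Big\}.$$

This pair $(S_0,\nu)$ belongs to every $\Theta_\alpha$. The guarantee $\phi_n\log^3n$ can therefore survive the replacement of $\nu$ by $\nu_m$ only if $m\gtrsim n$. For $m\asymp n^\zeta$ with $0<\zeta<1$, the risk exceeds $\phi_n+\psi_m$ by a power of $n$, because $\phi_n+\psi_m\lesssim\phi_m$ and $n\phi_n/m=\phi_m(n/m)^{p/(a+p)}$. In the first example of Section 4.4, the sieve estimator attains the rate $\phi_n$ once $m\gtrsim n^{1/3}$, whereas the network estimator is inconsistent for $m\lesssim n^{7/9}\log^3n$.

### 5.2 A network that fits the reference sample

Let $\chi(u)=\min\{1,\sigma(40\operatorname{dist}(u,\mathbb Z)-1)\}$. This function vanishes within $1/40$ of the integers and equals one on nine tenths of each unit interval. For an integer $M$, put $\chi_k(x)=\chi(Mx_1)\mathbf 1\{\lfloor Mx_1\rfloor=k\}$, $0\le k<M$.

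The next lemma uses bit extraction (Bartlett et al., 2019; Shen, Yang and Zhang, 2022), an encoding with gaps (Siegelmann and Sontag, 1995), and iterated sawtooth functions (Telgarsky, 2016). We give the construction because we need bounded weights and an identity on the whole domain.

**Lemma 2.** *Under (14), with $F\ge4$, there are integers $\bar M\asymp V_n$ with the following property for large $n$. If $M\le\bar M$, $\theta\in\{0,1\}^M$ and $0\le\eta\le3$, then $1+\eta\sum_k\theta_k\chi_k\in\mathcal F_\sigma(L,r,B,F)$.*

*Proof.* Take a power of two $W\asymp r$ and an integer $D\asymp L$, and set $\bar M=W^2D^2\log_2W$. For large $n$, $D\le W$ and $\bar M\le W^5$. Pad $\theta$ with zeros to length $\bar M$.

It suffices to build a network of width $O(W)$ and depth $O(D)$, with parameters of size $W^{O(1)}$ and absolute implied constants. Indeed, $\log W\lesssim\log B$, so each layer can be divided by a fixed power of $B$ and followed by a fixed number of layers that multiply by $B$. Choosing $W/r$ and $D/L$ sufficiently small, and padding with zero units and identity layers, gives the required architecture. Intermediate values are carried forward using $u=\sigma(u)-\sigma(-u)$.

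The ramp $\rho(u)=\sigma(40u+1)-\sigma(40u)$ equals $\mathbf 1\{u\ge0\}$ outside $(-1/40,0)$. Suppose first that $\chi(Mx_1)>0$, so that $y=Mx_1\in[k,k+39/40]$ for an integer $k$. Write $k$ in the mixed radix $(D,W,W,D,\log_2W)$, with digits $k_1,\dots,k_5$. If $P$ is the leading place value, then
$$\mathbf 1\{k_1=v\}=\rho(y-vP)-\rho(y-(v+1)P).$$
Subtracting $k_1P$ and repeating computes the indicators of all values of all five digits in constant depth.

For each prefix $(k_1,k_2,k_3)$, group the corresponding bits of $\theta$ into integers $e_0,\dots,e_{D-1}\in\{0,\dots,W-1\}$. Store them as
$$w_{k_1k_2k_3}=\sum_{l<D}2e_l(2W)^{-l-1}\in[0,1).$$
The relevant stored number is
$$w=\sum_{j<D}\sum_{v<W}\sigma\Big(\sum_{u<W}w_{juv}\mathbf 1\{k_2=u\}+\mathbf 1\{k_3=v\}+\mathbf 1\{k_1=j\}-2\Big),$$
which requires one layer of width $O(W)$ for each $j$.

We have $e_0=\sum_{v=1}^{W-1}\rho(2Ww-2v)$, and $2Ww-2e_0$ encodes the remaining integers in the same way. Thus $O(D)$ layers extract the $e_l$ in turn and accumulate
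$$e_{k_4}=\sum_{l<D}\sigma\big(e_l-W\mathbf 1\{k_4\ne l\}\big).$$
Each binary digit of $e_{k_4}$ is a linear combination of the indicators $\rho(e_{k_4}-v)-\rho(e_{k_4}-v-1)$, $v<W$. Selecting digit $k_5$ as in the last display gives an output $\widetilde\theta(x)$ that equals $\theta_k$ wherever $\chi_k(x)>0$.

Finally, $u\mapsto\operatorname{dist}(Wu,2\mathbb Z)$ on $[0,1]$ requires one layer of width $O(W)$. Its sixth iterate is $\operatorname{dist}(W^6u,2\mathbb Z)$. Evaluating this at $u=2Mx_1/W^6$ gives $2\operatorname{dist}(Mx_1,\mathbb Z)$, and hence $\chi(Mx_1)$, in constant depth. For every $x\in A$,
$$\sigma\big(\min\{\widetilde\theta(x),\chi(Mx_1)\}\big)=\sum_k\theta_k\chi_k(x).$$
One more layer multiplies by $\eta$ and adds one. ∎

### 5.3 Proof of Theorem 4

The networks have $O(r^2L)$ parameters, and their outputs are Lipschitz in these parameters with constant $(Br)^{O(L)}$. The class therefore contains a $1/n$-net $\mathcal N_0$ with $\log|\mathcal N_0|\lesssim V_n$.

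*Upper bound.* Choose $\check S\in\mathcal N_0+1/n$ with $\widehat S\le\check S\le\widehat S+2/n$. Then $\ell_{n,m}(\check S)\le\ell_{n,m}(1)+2/n$ and $\widetilde H^2(\check S,\widehat S)\le1/n$. Apply Theorem 1 with $S^*=1$, the bound $F+1$, and $M_j\le|\mathcal N_0|$. This gives risk $O(V_n/m)$. The loss is also at most $F$.

*Lower bound.* Let $G(S)=\ell_{n,m}(1)-\ell_{n,m}(S)$, which $\widehat S$ maximizes. We exhibit a network whose value of $G$ cannot be attained near the truth. "With high probability" means with probability tending to one, uniformly in $m\le n$.

Let $g=\sum_k\theta_k\chi_k$, where $\theta$ depends only on the reference sample. Conditional on that sample,
$$G(1+\eta g)\ \text{ has mean }\ \nu\log(1+\eta g)-\eta\,\nu_mg\ \text{ and variance at most }\ \eta^2/n.\tag{15}$$

*Case 1: $m<\bar M/10$.* Take $M=\bar M$ and $\eta=3$. Put $\theta_k=1$ exactly when the $k$th strip contains no reference point. Then $\nu_mg=0$ and $\nu\{g=1\}\ge0.81$. Since $0.81\log4>1.12$, (15) gives $G(\widehat S)\ge1.1$ with high probability.

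For any network $S$, the inequalities $\log S\le S-1$ and $\nu_mS_z\ge0$ give
$$G(S)\le1+\frac1n\sum_iX_i(S_{Z_i}-1).$$
The summands are independent, are bounded in absolute value by $FX_i(A)$, and have mean $\mu(S-1)\le C\widetilde H(S,1)$. Since $V_n=o(n)$, Bernstein's inequality and a union bound over $\mathcal N_0$ apply. On the event $\sum_iX_i(A)\le2n$, passing from the net to the class changes the average by at most $2/n$. Thus, with high probability, $G(S)\le1.05+C\widetilde H(S,1)$ for all networks $S$. It follows that $\widetilde H(\widehat S,1)\gtrsim1$.

*Case 2: $m\ge\bar M/10$.* Take $M=\bar M\wedge m\asymp V_n$, and put $Y_k=(\nu-\nu_m)\chi_k$. Since $M\le m$, we have $\mathbb EY_k^2\asymp(mM)^{-1}$ and $\mathbb EY_k^4\lesssim(mM)^{-2}$. By Hölder's inequality,
$$2\,\mathbb E(Y_k)_+=\mathbb E|Y_k|\ge\frac{(\mathbb EY_k^2)^{3/2}}{(\mathbb EY_k^4)^{1/2}}\gtrsim(mM)^{-1/2}.$$
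Choose $\theta_k=\mathbf 1\{Y_k>0\}$. Then $(\nu-\nu_m)g=\sum_k(Y_k)_+$ has mean at least $2\eta$, where $\eta=c\sqrt{M/m}$ for a small $c\in(0,1]$. Changing one reference point changes this sum by at most $1/m$, so its variance is at most $1/m$ by the Efron–Stein inequality. It therefore exceeds $\eta$ with high probability.

On that event, $\log(1+u)\ge u-u^2/2$ for $u\ge0$ shows that the mean in (15) is at least $\eta^2/2$. Since $n\eta^2\to\infty$, there is $c_1>0$ such that, with high probability,
$$G(\widehat S)\ge\eta^2/4\ge c_1V_n/m.\tag{16}$$

For a fixed network $S$, put $f=S-1$ and $\bar f=n^{-1}\sum_if_{Z_i}$. Then
$$G(S)\le\Lambda(S):=\frac1n\sum_i(X_i-\nu)f_{Z_i}+(\nu-\nu_m)\bar f.$$
Fix $\lambda>0$ and write $\Phi(u)=e^u-1-u$. The two terms are independent given the covariates, so
$$\log\mathbb E\big[e^{\lambda m\Lambda(S)}\mid Z_1,\dots,Z_n\big]\le\sum_i\nu\Phi\Big(\frac{\lambda m}nf_{Z_i}\Big)+m\,\nu\Phi(-\lambda\bar f)\le C_\lambda\frac mn\sum_i\nu f_{Z_i}^2.$$
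Here we used $|f|\le F$, $m\le n$ and Jensen's inequality. The summands on the right are independent, nonnegative and bounded, and $\mu f^2\lesssim\widetilde H^2(S,1)$. Enlarging $C_\lambda$ therefore gives
$$\mathbb Ee^{\lambda m\Lambda(S)}\le\exp\{C_\lambda m\widetilde H^2(S,1)\}.$$

Apply Markov's inequality and a union bound over $\mathcal N_0$, with total failure probability $e^{-V_n}$. If $\|S-S'\|_\infty\le1/n$, then $\widetilde H^2(S',1)\le2\widetilde H^2(S,1)+1/n$. Also, $|\Lambda(S)-\Lambda(S')|\le3/n$ on the event $\sum_iX_i(A)\le2n$. Hence, with high probability, all networks satisfy
$$G(S)\le\frac{C_1V_n}{\lambda m}+C'_\lambda\Big\{\widetilde H^2(S,1)+\frac1n\Big\},$$
where $C_1$ does not depend on $\lambda$. Take $\lambda=2C_1/c_1$ and compare with (16). Since $1/n=o(V_n/m)$, we obtain $\widetilde H^2(\widehat S,1)\gtrsim V_n/m$ with high probability. ∎

## 6 Discussion

The cost of an unknown reference measure is governed by the sections of the intensity and by its behavior near zero. Likelihood estimation attains the minimax rate, up to the stated logarithmic gaps, once each section is rounded at a resolution suited to its level. A network sized for the joint dependence on locations and covariates can instead use its capacity to fit the reference sample.

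Several questions remain. We have not determined the logarithmic factors when $\alpha=1$ or $(1-\alpha)s=2$, or the rate when (A) fails. For $0<\alpha\le1$, our lower bound uses reference densities that are small on part of the domain, so it does not settle the problem for known Lebesgue measure. The sieve depends on the parameters of the class and is not computationally practical. Finally, Theorem 4 concerns exact minimization with a fixed reference sample. It does not cover early stopping, or training that draws new integration points from a known measure at each update.
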